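# Equivalence Queries against Symmetric Adversaries: Sharper Bandit Bounds and Deterministic Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model is often corrected through complaints that identify an error without supplying the right answer. Braverman, Livni, Mansour, Moran and Nissim (2026) model this process by proper equivalence queries with symmetrically generated counterexamples. For finite classes with Littlestone dimension $d$ and $k$ labels, they give randomized learners that use $O(d)$ queries with full information and $O(dk\log k)$ queries with bandit feedback. They ask for a class-dependent characterization of the bandit complexity, suggesting the bandit Littlestone dimension, and they ask whether randomization is needed.

We strengthen both theorems. With bandit feedback, the complexity of every class lies between $\Lambda/2$ and $10k\Lambda+1$, where $\Lambda\le d\ln k$ is a tree dimension. The worst case over classes is $(1+o(1))dk\ln k$ as $d,k\to\infty$. The bandit Littlestone dimension can be nearly quadratically too small or too large. Moreover, enlarging a class can make it easier by a factor $\Omega(k/\log k)$, so no monotone parameter improves on the approximation ratio of $\Lambda$ by more than $O(\log k)$. Finally, deterministic learners attain $O(d)$ and $O(dk\log k)$ against all order-induced adversaries, even on infinite closed classes. Against general symmetric adversaries, randomization is necessary.

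## 1 Introduction

When a learning system is in use, the errors reported to it depend on the model currently deployed. The equivalence queries of Angluin (1988) capture this dependence.

> **Learning from Equivalence Queries**
>
> A class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is known and a target $c\in\mathcal H$ is hidden. In round $t$:
>
> - The learner submits $h_t\in\mathcal H$.
> - The environment either accepts, which ends the interaction, or returns $x_t$ with $h_t(x_t)\ne c(x_t)$.
> - With *full information*, the learner also sees $c(x_t)$. With *bandit feedback*, it does not.

Worst-case counterexamples can force the learner to try nearly every hypothesis. Braverman et al. (2026) showed that this obstacle disappears when the rule that selects $x_t$ is symmetric in $h_t$ and $c$. For finite classes they proved a bound of $\Theta(d)$ with full information, tight for every class. With bandit feedback they proved $O(dk\log k)$, tight for some classes.

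They left two questions about these theorems. Which parameter governs the bandit complexity of a given class, and does the bandit Littlestone dimension at least bound it from above? Can the learner be deterministic, either against all symmetric adversaries or against the order-induced ones?

**Overview of our contributions.** Theorem 1 refines the bandit bound for every class and determines its optimal leading constant. Theorem 2 rules out the bandit Littlestone dimension as a characterization, along with every other parameter that is monotone under inclusion. It also shows that our refinement is within a logarithmic factor of the best approximation such a parameter can offer. Theorem 3 answers both parts of the question on randomization.

**Organization of the paper.** Section 2 contains the definitions and statements. Section 3 explains the main ideas, and Section 4 discusses further related work. Full proofs are in Appendices A–C.

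## 2 Main Results

Throughout, $\mathcal X$ is countable and $|\mathcal Y|=k\ge2$. Classes are nonempty, and are finite unless stated otherwise. We write $V_{x\to y}=\{h\in V:h(x)=y\}$.

### 2.1 Symmetric Counterexample Generators

We use the model of Braverman et al. (2026), writing $\bot$ for acceptance. A *generator*, or *adversary*, specifies a distribution $\mathrm{CE}(h,c\mid h_1,\dots,h_{t-1})$ on $\{x:h(x)\ne c(x)\}\cup\{\bot\}$. The learner knows the generator, and the target is fixed throughout the interaction.

**Definition 1.** A generator is *symmetric* if exchanging $h$ and $c$ never changes this distribution. It is *order-induced* if, in each round, it draws a fresh sequence of instances from a fixed distribution and returns the first instance on which $h$ and $c$ differ, accepting if there is none.

Order-induced generators are symmetric. On a finite domain, one example is the *uniform generator*, which returns a uniformly random point of disagreement whenever $h\neq c$.

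Let $T$ be the number of queries made with bandit feedback. The bandit complexity of $\mathcal H$ is
$$Q(\mathcal H)=\sup_{\text{symmetric CE}}\ \inf_{\text{learner}}\ \max_{c\in\mathcal H}\ \mathbb E[T].$$

### 2.2 Statement of Results

**Definition 2 (Branching dimension).** A *branching tree* is a finite rooted tree in which each internal node $v$ carries an instance and has $j_v\ge2$ outgoing edges with distinct labels. A class *shatters* the tree if every root-to-leaf path agrees with some hypothesis in the class. Define
$$\Lambda(\mathcal H)=\max_{\text{shattered trees}}\ \min_{\text{root-to-leaf paths}}\ \sum_{\text{internal }v\text{ on the path}}\ln j_v .$$

Replacing $\ln j_v$ by $1$ gives the Littlestone dimension $\mathrm{Ldim}(\mathcal H)$. We write $\mathrm{BL}(\mathcal H)$ for the bandit Littlestone dimension. It equals the optimal mistake bound, on realizable sequences, of a deterministic online learner that is told only whether each prediction was right (Daniely et al., 2015). We check in Appendix A that
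$$\Lambda(\mathcal H)\le\min\{\mathrm{Ldim}(\mathcal H)\ln k,\ \ \ln|\mathcal H|,\ \ \mathrm{BL}(\mathcal H)\ln2\}.\tag{1}$$

> **Theorem 1 (Bandit feedback).** Let $\mathcal H$ have Littlestone dimension $d$.
>
> **(a)** $\ \tfrac12\Lambda(\mathcal H)\le Q(\mathcal H)\le 10k\,\Lambda(\mathcal H)+1$.
>
> **(b)** For $k\ge3$, $\ Q(\mathcal H)\le 1+dk\,(\ln k+\ln\ln k+O(1))$.
>
> Conversely, for every $d\ge1$ and prime $p\le k$, some class of Littlestone dimension $d$ requires at least $(p-1)((d-1)\ln p-1)$ expected queries against the uniform generator. Hence the worst-case complexity is $(1+o(1))dk\ln k$ as $d,k\to\infty$.

The previous upper bound was $120\,dk\ln k$ (Braverman et al., 2026). By (1), part (a) is never worse in order of growth, and it can save a factor of $\log k$. Its two sides still differ by a factor $O(k)$. The next theorem explains why.

> **Theorem 2 (Class-dependent characterizations).**
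>
> **(a)** Every class satisfies $\ \mathrm{BL}(\mathcal H)/(12k)\le Q(\mathcal H)\le7k\,\mathrm{BL}(\mathcal H)+1$.
>
> **(b)** For all integers $m\ge2$ and $\ell\ge2\log_2(4m)$, there are classes $\mathcal H\subseteq\mathcal H^+$ with $2m$ labels such that
> $$Q(\mathcal H)\ge \frac{m^2\ell}{32},\qquad \max\{\mathrm{BL}(\mathcal H),\,Q(\mathcal H^+)\}\le2(\ell+1)m\log_2(m+1).$$
> The lower bound holds against the uniform generator.
>
> **(c)** For all integers $m\ge2$ and $r\ge1$, there is a class $\mathcal G$ with $m+1$ labels such that $Q(\mathcal G)=O(r+m\log m)$ and $\mathrm{BL}(\mathcal G)\ge rm$.

The smallest allowed $\ell$ in (b) gives $\mathrm{BL}=O(m\log^2m)$ and $Q=\Omega(m^2\log m)$. Thus the bound $Q=O(\mathrm{BL})$ fails even for random counterexamples. Taking $r=\lceil m\ln m\rceil$ in (c) gives a nearly quadratic gap in the other direction, and shows that the left inequality in (a) is tight up to a constant.

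Call a parameter $F$ *monotone* if $\mathcal H\subseteq\mathcal H'$ implies $F(\mathcal H)\le F(\mathcal H')$. Dimensions defined by shattering, including $\Lambda$ and $\mathrm{BL}$, are monotone.

**Corollary.** *If a monotone $F$ satisfies $F\le Q\le\gamma F$ on all classes with $k\ge4$ labels, then $\gamma=\Omega(k/\log k)$. The choice $F=\max\{1,\Lambda/2\}$ achieves $\gamma=O(k)$.*

Indeed, the classes in Theorem 2(b), with $m=\lfloor k/2\rfloor$, satisfy $Q(\mathcal H)\le\gamma F(\mathcal H)\le\gamma F(\mathcal H^+)\le\gamma Q(\mathcal H^+)$. The second assertion is Theorem 1(a).

> **Theorem 3 (Deterministic learners).** Let $\mathcal H$ have finite Littlestone dimension $d\ge1$.
>
> **(a)** Suppose $\mathcal H$ is finite or, more generally, closed in the product topology on $\mathcal Y^{\mathcal X}$. Against every order-induced generator, there are deterministic learners that use at most $14(d+1)$ expected queries with full information and $O(dk\log k)$ with bandit feedback, for every target.
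>
> **(b)** For finite $\mathcal H$ and any symmetric generator, deterministic learners achieve $O(\log|\mathcal H|)$ and $O(dk\log k+\log|\mathcal H|)$, respectively. Conversely, there are arbitrarily large binary classes with $d=1$, and symmetric generators, for which every deterministic learner needs $\Omega(\log|\mathcal H|)$ queries.

Deterministic learners were previously known for random counterexamples with full information (Angluin and Dohrn, 2017; Bhatia, 2018; Chase et al., 2024; Braverman et al., 2026).

**Infinite classes.** Chase et al. (2024) and Braverman et al. (2026) give infinite classes of dimension one that admit no uniform bound under random counterexamples. Those classes omit their limit point, the zero function. Theorem 3(a) shows that, in finite Littlestone dimension, missing limit points are the only obstruction for order-induced generators.

**Future Research.** A factor of $\log k$ remains between the two bounds in the corollary, and we do not exclude a tight characterization by a non-monotone parameter. Braverman et al. also consider adversaries that reselect the target between rounds. We claim our upper bounds only for a fixed target, which is the setting in which their two theorems are stated.

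## 3 Proof Overview

### 3.1 Upper Bounds

**Bandit feedback.** We apply minimax once, to the whole interaction, so the target may be drawn from a known prior. The learner samples each query from the posterior. By symmetry, given the counterexample $x$, the labels $h_t(x)$ and $c(x)$ have the same distribution. They are never equal, so they share at least $1/k$ nats of information.

To turn this into progress, the analysis tracks a hidden subclass containing the target. Refining the subclass lowers its dimension but adds entropy. We always refine it if it often predicts the wrong label. Otherwise we refine it only when the feedback contradicts its prediction. In both cases, entropy plus dimension falls by about $1/k$.

**Deterministic learners.** Rank the labels at each instance so that progress is made when the query's label outranks the target's. A sequence of instances then orders $\mathcal H$ lexicographically. An order-induced generator thus becomes an election, with sequences as voters. In every election there are two candidates such that, against any opponent, one of them wins a constant fraction of the votes. The learner submits both.

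### 3.2 Lower Bounds

In the class of Theorem 2(b), a hypothesis consists of one of $m$ types and a parity function on each of $m$ blocks. A proper query tests a single type. The counterexamples for that type look random until a linear dependence appears, which takes about $m\ell$ queries. Finding the right type therefore costs about $m^2\ell$.

An improper query can test different types in different blocks, which is much faster. Closing the class under pointwise minima, for suitable orders on the labels, makes such queries proper. The enlarged class has only short chains, so it is easy to learn.

## 4 Additional Related Work

Posterior sampling is due to Thompson (1933), and its information-theoretic analysis to Russo and Van Roy (2016). Bubeck et al. (2015) combined that analysis with minimax. Here, posterior sampling extends the one-round imitation strategy of Braverman et al. (2026) to the whole interaction.

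Splitting a version space only when it is contradicted comes from Auer and Long (1999) and Long (2020). Long (2020) and Geneson (2021) found the sharp worst-case constant for deterministic *online* learning with bandit feedback. By Theorem 2(b), online mistake bounds do not transfer directly to our setting. Our lower bound in Theorem 1(b) uses their linear class, as do Braverman et al. The class $\mathcal G$ is of the kind used by Filmus et al. (2024) to separate deterministic from randomized online learners. The learner for $\mathcal H^+$ is the classical closure algorithm (see Helmbold et al., 1990).

The statement about two candidates is due to Charikar, Lassota, Ramakrishnan, Vetta and Wang (2024), with a better constant than we need. We prove a version allowing ties by sampling from a maximal lottery, as in Charikar, Ramakrishnan and Wang (2025). Theorem 3(b) uses multiplicative weights (Littlestone and Warmuth, 1994) and the tournaments of Erdős (1963).

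## Appendix A. Proof of Theorem 1

For $\omega:\{1,\dots,k\}\to[0,\infty)$ with $\omega(1)=0$, define $D_\omega$ as in Definition 2, with $\omega(j_v)$ in place of $\ln j_v$.

Given $V$ and $x$, rank the labels $y$ with $V_{x\to y}\ne\emptyset$ by decreasing $D_\omega(V_{x\to y})$, breaking ties in a fixed way. If $y$ has rank $j$, then
$$D_\omega(V_{x\to y})\le D_\omega(V)-\omega(j).\tag{2}$$
For $j=1$ this is monotonicity. For $j\ge2$, put $x$ at a root and attach optimal trees for the first $j$ labels.

To verify (1), fix a shattered branching tree.

- Some path has at most $\mathrm{Ldim}(\mathcal H)$ internal nodes, and each contributes at most $\ln k$.
- Always moving to the child reached by the fewest hypotheses gives a path with $\prod_v j_v\le|\mathcal H|$.
- Against a deterministic online bandit learner, present the instance at $v$ exactly $j_v-1$ times, declare every prediction wrong, and descend along a label that was not predicted. This feedback is realizable. The resulting path satisfies $\sum_v(j_v-1)\le\mathrm{BL}(\mathcal H)$ when the learner is optimal, and $\ln j\le(j-1)\ln2$.

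### A.1 Upper Bound

Entropy $\mathbf H$ and mutual information $\mathbf I$ are measured in nats. We use Gibbs' inequality: for a finitely valued random variable $J$ and any real function $f$,
$$\mathbf H(J)-\mathbb Ef(J)\le\ln\textstyle\sum_j e^{-f(j)}.\tag{3}$$
Next, suppose an event has probability $q$ under the joint law of $(A,B)$ and probability $s$ under the product of the marginals. Apply the Donsker–Varadhan inequality $\mathbf I(A;B)\ge\mathbb E_{\rm joint}f-\ln\mathbb E_{\rm product}e^f$ to $\ln\beta$ times its indicator. For $0<\beta\le1$ this gives
$$\mathbf I(A;B)\ge q\ln\beta+(1-\beta)s.\tag{4}$$
In particular, $\mathbf I(A;B)\ge s$ when $q=0$.

**Lemma 4.** *Fix a generator. Suppose that for every prior on $\mathcal H$, some learner has average expected cost at most $b$. Then for every $b'>b$, some learner has expected cost below $b'$ for every target.*

*Proof.* The finite cost vectors $(\mathbb E_cT)_{c\in\mathcal H}$ of randomized learners form a nonempty convex subset of $[0,\infty)^{\mathcal H}$. If this set misses $(-\infty,b')^{\mathcal H}$, separation gives a prior $\pi$ under which each such vector averages at least $b'$. Mix $\pi$ with a small amount of the uniform prior. Under the mixture every learner has average cost above $b$, a contradiction. ∎

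**Learning rule.** Fix a symmetric generator and a prior, and let $C$ be the random target. Let $\Pi_t=(h_1,X_1,\dots,h_t,X_t)$ be the transcript, padded with $\bot$ after acceptance.

> **Algorithm: Posterior Sampling.** Until acceptance, draw $h_t$ with fresh randomness from the law of $C$ given $\Pi_{t-1}$, and submit it.

Given a transcript $\Pi_{t-1}$ without acceptance, $h_t$ and $C$ are independent and identically distributed. By symmetry of the generator, conditionally on this transcript,
$$(h_t,C,X_t)\ \text{ has the same law as }\ (C,h_t,X_t).\tag{5}$$

Fix $\varepsilon\in(0,1)$ and $\omega$ such that $\beta:=\sum_{j=2}^ke^{-\omega(j)}\le\varepsilon/e$. Write $D=D_\omega$.

**Lemma 5.** *Fix $x$. Let $U$ be a random subclass, and let $A,B$ be random labels with the same law. Suppose that $A\ne B$ and $U_{x\to A}\ne\emptyset$ almost surely. Then there is $U'\in\{U,U_{x\to A}\}$, a function of $(U,A,B)$, such that*
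$$\mathbf H(U'\mid B)+\mathbb ED(U')\le\mathbf H(U)+\mathbb ED(U)-\frac{(1-\varepsilon)^3}{k}.$$

*Proof.* Let $J$ be the rank of $A$ for $(U,x)$, and let $P$ be the label of rank one. Given $U$, the variables $A$ and $J$ determine each other. Put $\rho=\Pr[J\ge2]=\Pr[P\ne A]$. By (3), every event $F\subseteq\{J\ge2\}$ of positive probability satisfies
$$\mathbf H(J\mid F)-\mathbb E[\omega(J)\mid F]\le\ln\beta.\tag{6}$$

*Case 1: $\rho\ge\varepsilon$.* Set $U'=U_{x\to A}$. Then
$$\mathbf H(U'\mid B)\le\mathbf H(U,A)-\mathbf I(U,A;B)\le\mathbf H(U)+\mathbf H(J)-\mathbf I(A;B).$$
By (2), $\mathbb ED(U')\le\mathbb ED(U)-\mathbb E\omega(J)$. The binary entropy of $\rho$ is at most $\rho\ln(e/\rho)$, so (6) with $F=\{J\ge2\}$ gives
$$\mathbf H(J)-\mathbb E\omega(J)\le\rho\ln(e\beta/\rho)\le0.$$
Finally, (4) for the event $A=B$ gives $\mathbf I(A;B)\ge\sum_y\Pr[A=y]^2\ge1/k$.

*Case 2: $\rho<\varepsilon$.* Let $F=\{P=B\}$ and $q=\Pr[F]$. Since $A\neq B$, we have $F\subseteq\{J\ge2\}$. Set $U'=U_{x\to A}$ on $F$, and $U'=U$ otherwise. The pair $(U,B)$ determines whether $F$ occurs, and $U$ determines $P$. Hence
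$$\mathbf H(U'\mid B)\le\mathbf H(U\mid B)+\mathbf H(U'\mid U,B)\le\mathbf H(U)-\mathbf I(P;B)+q\,\mathbf H(J\mid F).$$
Also, $\mathbb ED(U')\le\mathbb ED(U)-q\,\mathbb E[\omega(J)\mid F]$. Terms multiplied by $q$ are read as zero if $q=0$.

By (6) and then (4), the total change is at most $q\ln\beta-\mathbf I(P;B)\le-(1-\beta)s$, where
$$s=\sum_y\Pr[P=y]\Pr[B=y]=\sum_y\Pr[P=y]\Pr[A=y]\ge\sum_y\Pr[P=A=y]^2\ge\frac{(1-\rho)^2}{k}.$$
Both $\beta$ and $\rho$ are below $\varepsilon$, so the claim follows. ∎

**Bounding the number of rounds.** We define random subclasses $U_t\ni C$, used only in the analysis. Set $U_0=\mathcal H$. If $X_t=\bot$, set $U_t=U_{t-1}$. Otherwise, condition on the values of $\Pi_{t-1}$ and $X_t=x$, but not on $h_t$. By (5), Lemma 5 applies to $(U_{t-1},C(x),h_t(x))$. Let $U_t$ be the resulting $U'$.

Put $\Phi_t=\mathbf H(U_t\mid\Pi_t)+\mathbb ED(U_t)\ge0$. Conditioning on $X_t$ can only reduce the entropy of $U_{t-1}$. Conditioning on all of $h_t$, instead of just $h_t(X_t)$, can only reduce that of $U_t$. Averaging Lemma 5 therefore gives
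$$\Phi_t\le\Phi_{t-1}-\frac{(1-\varepsilon)^3}{k}\Pr[X_t\ne\bot].$$
Since $\Phi_0=D(\mathcal H)$, summing over $t$ and applying Lemma 4 yields
$$Q(\mathcal H)\le1+\frac{k\,D_\omega(\mathcal H)}{(1-\varepsilon)^3}.\tag{7}$$

For (a), take $\omega(j)=4\ln j$ and $\varepsilon=1/4$. Then $\beta<0.083<1/(4e)$, $D_\omega=4\Lambda$, and $4(4/3)^3<10$.

For (b), take $\varepsilon=1/\ln k$ and $\omega(j)=\ln(ek/\varepsilon)$ for $j\ge2$. Then $D_\omega(\mathcal H)=d(\ln k+\ln\ln k+1)$, and (7) gives the stated bound. ∎

### A.2 Lower Bound

**Every class.** Fix a tree attaining $\Lambda(\mathcal H)$. Given $h$ and $c$, the generator follows their common path and returns the first instance on which they differ. It accepts if the path ends, or leaves the tree, without a disagreement. This generator is symmetric.

Fix one consistent hypothesis per leaf, and choose the target by a uniform random walk from the root. Fix the learner's coins. We may assume that it terminates for each of these targets.

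Condition on the walk visiting an internal node $v$. Until some query reaches $v$ and takes the correct edge, the answers do not depend on how the walk continues from $v$. The learner therefore tries labels at $v$ in a fixed order, while the correct edge is uniform among $j_v$ edges. The expected number of rejections at $v$ is at least $(j_v-1)/2\ge\frac12\ln j_v$. Summing over the visited nodes gives $Q(\mathcal H)\ge\Lambda(\mathcal H)/2$.

**A reference experiment.** Consider the uniform generator on a finite domain. Fix the learner's coins, and extend its rule arbitrarily to impossible transcripts. In the *reference experiment*, we feed it independent uniform instances $x_1,x_2,\dots$ and never accept.

Let $\delta(h,c)$ be the fraction of instances on which $h$ and $c$ differ. With the convention $0/0=0$, put
$$L_t(c)=\prod_{s\le t}\frac{\mathbf 1[h_s(x_s)\ne c(x_s)]}{\delta(h_s,c)}.$$
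This is the ratio of the true probability of the answers $x_1,\dots,x_t$ to their reference probability. Consequently,
$$\Pr\nolimits_c[T>t]=\mathbb E_{\rm ref}L_t(c),\qquad\Pr\nolimits_c[T=t]=\mathbb E_{\rm ref}\big[L_{t-1}(c)\mathbf 1[h_t=c]\big].\tag{8}$$

**The leading constant.** Let $\mathcal H$ consist of all linear maps $\mathbb F_p^d\to\mathbb F_p$, a class of Littlestone dimension $d$. Choose the target uniformly. Distinct hypotheses have $\delta=1-1/p$, so (8) gives $\Pr[T=t]\le p^{-d}(p/(p-1))^{t-1}$.

Put $t_0=(p-1)(d-1)\ln p$. Summing the geometric series shows that, for all real $t\ge0$,
$$\Pr[T\le t]\le p^{1-d}e^{t/(p-1)}=e^{(t-t_0)/(p-1)}.$$
Hence $\mathbb ET\ge t_0-\int_0^{t_0}\Pr[T\le t]\,dt\ge t_0-(p-1)$. The asymptotic statement follows because the largest prime $p\le k$ is $(1-o(1))k$. ∎

## Appendix B. Proof of Theorem 2

### B.1 The General Inequalities

The upper bound in (a) follows from Theorem 1(a) and (1), since $10\ln2<7$. For the lower bound it suffices to show $\mathrm{BL}(\mathcal H)\le6k\Lambda(\mathcal H)$. We adapt the weighting scheme of Auer and Long (1999).

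Keep weighted subclasses, starting with weight $1$ on $\mathcal H$. On instance $x$, each subclass votes for its label of rank one with respect to $\Lambda$, and the online learner predicts the weighted plurality. After a mistake, replace each $U$ that voted for the prediction by its subclasses $U_{x\to y}$ of ranks $j\ge2$. The subclass of rank $j$ gets $j^{-2}$ times the weight of $U$.

Since $\sum_{j\ge2}j^{-2}<2/3$, each mistake multiplies the total weight by at most $1-1/(3k)$. By (2), the subclass containing the target always has weight at least $e^{-2\Lambda(\mathcal H)}$. There are therefore at most $6k\Lambda(\mathcal H)$ mistakes. ∎

### B.2 A Hard Class with an Easy Superclass

Let $\mathcal X=[m]\times\mathbb F_2^\ell$ and $\mathcal Y=[m]\times\mathbb F_2$. The class $\mathcal H$ consists of the functions
$$h_{\tau,a}(i,z)=(\tau,\langle a_i,z\rangle),\qquad\tau\in[m],\quad a=(a_1,\dots,a_m)\in(\mathbb F_2^\ell)^m.$$
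We call $\tau$ the *type* of the hypothesis and $i$ the *block* of the instance.

**Lower bound for $\mathcal H$.** Run the reference experiment for $t=\lfloor m^2\ell/8\rfloor$ rounds. Let $n_\tau$ be the number of queries of type $\tau$. Call $\tau$ *clean* if, within each block, the vectors $z$ received on these queries are linearly independent.

Hypotheses of different types have $\delta=1$, and hypotheses of the same type have $\delta\le1/2$. Thus $L_t(h_{\tau,a})\ge2^{n_\tau}$ whenever $h_{\tau,a}$ differs from every query of type $\tau$ at the instance received for that query. This condition is a system of $n_\tau$ affine equations in $a$. If $\tau$ is clean, the equations are independent, so a uniform $a$ satisfies them with probability $2^{-n_\tau}$. By (8), for a uniform target,
$$\Pr[T>t]\ge\mathbb E_{\rm ref}[\text{fraction of clean types}].$$

At least half of the types have $n_\tau\le n:=\lfloor m\ell/4\rfloor$. Fix $\tau$, take the instances received on its first $n$ queries, and pad with fresh samples if there are fewer than $n$. These instances are independent and uniform, because each query is chosen before its instance is drawn.

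The probability that some nonempty subset of them lies in one block and sums to zero is at most
$$m\sum_{s\ge1}\binom ns m^{-s}2^{-\ell}\le m2^{-\ell}e^{\ell/4}\le m2^{-\ell/2}\le\tfrac14.$$
The expected fraction of clean types is therefore at least $1/2-1/4$. It follows that $\mathbb ET\ge(t+1)/4\ge m^2\ell/32$.

**The superclass.** Choose a linear order $<_i$ on types for each block $i$. For an enumeration $\sigma_1,\dots,\sigma_m$ of the types, let $R_i(\sigma)$ count the indices $j$ for which $\sigma_j$ is the $<_i$-least element of $\{\sigma_1,\dots,\sigma_j\}$.

For a uniformly random order, these record events are independent and have probabilities $1/j$. Hence $\mathbb E2^{R_i(\sigma)}=\prod_j(1+1/j)=m+1$. Choosing the orders independently gives
$$\mathbb E\sum_\sigma2^{\sum_iR_i(\sigma)}=m!\,(m+1)^m\le(m+1)^{2m}.$$
We can therefore fix orders such that
$$\textstyle\sum_iR_i(\sigma)\le2m\log_2(m+1)\quad\text{for every }\sigma.\tag{9}$$

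At instances of block $i$, order the labels first by type, using $<_i$, and then by bit, with $0<1$. Let $\mathcal H^+$ consist of the pointwise minima of all nonempty subsets of $\mathcal H$. It contains $\mathcal H$ and is closed under pointwise minima.

**Lemma 6.** *Every strictly increasing chain in $\mathcal H^+$ has at most $N=2(\ell+1)m\log_2(m+1)$ elements.*

*Proof.* Each $g\in\mathcal H^+$ is the minimum of $\mathcal H_g=\{h\in\mathcal H:h\ge g\}$. Along a chain, the sets of types occurring in $\mathcal H_g$ are nested. They are thus initial segments of a single enumeration $\sigma$.

On block $i$ we have $g(i,z)=(\tau,\mathbf 1[z\in W])$, where $\tau$ is the $<_i$-least type in $\mathcal H_g$ and
$$W=\{z:\langle a_i,z\rangle=1\text{ for all }h_{\tau,a}\in\mathcal H_g\}.$$
Along the chain, $\tau$ takes at most $R_i(\sigma)$ values. While $\tau$ is fixed, $W$ can only grow. It is empty or an affine subspace of dimension at most $\ell-1$, so it takes at most $\ell+1$ values.

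The restriction to block $i$ therefore changes at most $(\ell+1)R_i(\sigma)-1$ times. Each step of the chain changes some block, and (9) completes the proof. ∎

To learn $\mathcal H^+$, start with $V=\mathcal H^+$ and always submit $g=\min V\in\mathcal H^+$. On receiving $x$, delete every $h\in V$ with $h(x)=g(x)$. The target survives, and the minimum strictly increases. By Lemma 6, at most $N$ queries are made, whatever the counterexamples are. Updating in the same way on mistakes gives a deterministic online bandit learner for $\mathcal H$. Hence $Q(\mathcal H^+)\le N$ and $\mathrm{BL}(\mathcal H)\le N$. ∎

### B.3 An Easy Class with Large Bandit Littlestone Dimension

Let $\mathcal X=[rm]$ and $\mathcal Y=\{0,1,\dots,m\}$. For each type $\tau\in[m]$ and each set $S$ of at most $r$ instances, $\mathcal G$ contains the function equal to $0$ on $S$ and to $\tau$ elsewhere.

Present all $rm$ instances to a deterministic online learner, and declare every prediction wrong. Some $\tau\in[m]$ is predicted at most $r$ times. Taking $S$ to be the set of those instances makes the feedback realizable. Hence $\mathrm{BL}(\mathcal G)\ge rm$.

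For the upper bound, fix a symmetric generator and a prior, and run posterior sampling. Conditionally on a transcript $\Pi_{t-1}$ without acceptance, put
$$\alpha=\Pr[X_t=\bot],\qquad a=\Pr[X_t\ne\bot,\ h_t(X_t)=0].$$
We bound the expected number of rounds of each of three kinds.

*Case 1: $\alpha\ge1/16$.* Acceptance happens at most once, so there are at most $16$ such rounds in expectation.

*Case 2: $\alpha<1/16$ and $a<1/16$.* Let $E$ be the event that $X_t=\bot$ or $h_t(X_t)=0$, so that $\Pr[E]<1/8$. The types $\tau_h$ of the query and $\tau_C$ of the target are independent, with a common law $\mu$.

If the types coincide, exactly one of the two hypotheses is zero at any counterexample. By (5), $\Pr[E\mid\tau_h=\tau_C=\tau]\ge1/2$. By Markov's inequality, the set $G$ of types with $\Pr[E\mid\tau_h=\tau]\le1/4$ has $\mu(G)\ge1/2$.

Write $\mathbf I(\tau_C;\mathbf 1_E\mid\tau_h)$ as an average of divergences, and keep only the terms with $\tau_h=\tau_C\in G$. Pinsker's inequality gives
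$$\mathbf I(\tau_C;h_t,X_t)\ge\mathbf I(\tau_C;\mathbf 1_E\mid\tau_h)\ge\sum_{\tau\in G}\mu(\tau)^2\cdot2\left(\tfrac14\right)^2\ge\frac1{32m}.$$
By the chain rule, there are at most $32m\ln m$ such rounds in expectation.

*Case 3: $\alpha<1/16\le a$.* Let $Z_t$ be the set of zeros of $C$ returned in rounds of this kind up to time $t$. With $\lambda=\ln512$, put
$$\Psi_t=\mathbf H(Z_t\mid\Pi_t)+\lambda\,\mathbb E[r-|Z_t|]\ge0.$$
Other rounds, and acceptances, leave $Z_t$ unchanged and cannot increase this potential.

In a round of the present kind, condition also on $X_t=x$. The indicators $A=\mathbf 1[C(x)=0]$ and $B=\mathbf 1[h_t(x)=0]$ have the same mean $a_x$, by (5), and are never both $1$. Thus (4) gives $\mathbf I(A;B)\ge a_x^2$.

Let $\Delta=|Z_t|-|Z_{t-1}|\in\{0,1\}$. The pair $(Z_{t-1},\Delta)$ determines both $Z_t$ and $A$, so
$$\mathbf H(Z_t\mid B)\le\mathbf H(Z_{t-1})+\mathbf H(\Delta)-a_x^2.$$
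By (3), $\mathbf H(\Delta)-\lambda\mathbb E\Delta\le\ln(1+e^{-\lambda})\le1/512$. By Cauchy–Schwarz, $\sum_x\Pr[X_t=x]a_x^2\ge a^2\ge1/256$. Such a round therefore lowers the potential by at least $1/512$ on average. Since $\Psi_0=\lambda r$, there are at most $512\lambda r$ such rounds in expectation.

Adding the three bounds and applying Lemma 4 gives $Q(\mathcal G)=O(r+m\log m)$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Upper Bound

The learner works in *phases* of two queries. At the start of each phase it fixes a linear order $\succ_x$ on $\mathcal Y$ for every $x$. A query $g$ is *good* if it is accepted, or if its counterexample $x$ satisfies $g(x)\succ_xc(x)$. A phase is *successful* if it contains a good query. The learner need not be able to recognize success.

**Lemma 7.** *The orders can be chosen deterministically from past feedback so that, for any queries, the number $S$ of successes in the first $N$ phases, when none ends in acceptance, satisfies*

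- *$S\le d$ with full information;*
- *$S\le M+N/14$ with bandit feedback, where $M=d+3dk\ln(168k^2)$.*

*Proof.* With full information, let $V$ be the version space at the start of the phase. Order the labels by decreasing $\mathrm{Ldim}(V_{x\to y})$, with $\mathrm{Ldim}(\emptyset)=-1$. After a good query, the revealed label is not the first in this order, so the dimension drops by (2).

With bandit feedback, keep weights $w$ on finitely many nonempty subclasses, starting with $w(\mathcal H)=1$. Let $P_U(x)$ be a label maximizing $\mathrm{Ldim}(U_{x\to y})$. Order the labels at $x$ by decreasing $w(\{U:P_U(x)=y\})$.

Suppose the queries $g_1,g_2$ of a phase receive $x_1,x_2$, and put $y_i=g_i(x_i)$. Define
$$w_i(U)=\begin{cases}0&\text{if }P_U(x_i)=y_i,\\(1+1/k)\,w(U)&\text{if }y_i\succ_{x_i}P_U(x_i),\\ w(U)&\text{otherwise.}\end{cases}$$
Each label below $y_i$ carries at most as much weight as $y_i$, so the total weight of $w_i$ is at most that of $w$. Define $w_i'$ by sending weight $w(U)/k$ from each $U$ to each nonempty $U_{x_i\to y}$. With $\eta=1/(84k)$, update
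$$w\leftarrow\tfrac{1-\eta}{2}(w_1+w_2)+\tfrac\eta2(w_1'+w_2').$$
The total weight stays at most $1$.

Track a subclass $U\ni c$, initially $\mathcal H$. If $P_U(x_i)\ne c(x_i)$ for some $i$, move to $U_{x_i\to c(x_i)}$. The tracked weight is multiplied by at least $\eta/(2k)$. The dimension drops, so this happens at most $d$ times.

Otherwise stay at $U$. Its weight is multiplied by at least $1-\eta$, and by at least $(1-\eta)(1+\frac1{2k})$ if the phase is successful. Thus
$$1\ge(1-\eta)^N\Big(\frac\eta{2k}\Big)^d\Big(1+\frac1{2k}\Big)^{S-d}.$$
We may assume $S\ge d$. Taking logarithms, and using $\ln(1+\frac1{2k})\ge\frac1{3k}$ and $-\ln(1-\eta)\le2\eta$, proves the claim. ∎

**Order-induced generators.** Fix the label orders of a phase. For a sequence of instances, write $g\succeq c$ if $g$ and $c$ agree on the whole sequence, or if $g(x)\succ_xc(x)$ at their first disagreement. This is a total preorder. The probability that $g$ is good is $\Pr[g\succeq c]$, taken over the generator's random sequence.

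**Lemma 8.** *If $\mathcal H$ is closed, there are $g_1,g_2\in\mathcal H$ such that $\Pr[g_1\succeq c\text{ or }g_2\succeq c]\ge1/6$ for every $c\in\mathcal H$.*

*Proof.* First let $\mathcal H$ be finite. Since $\Pr[h\succeq c]+\Pr[c\succeq h]\ge1$, the minimax theorem gives a distribution $\pi$ with $\Pr_{h\sim\pi}[h\succeq c]\ge1/2$ for every $c$.

Draw $g_1,g_2,h$ independently from $\pi$. The probability that $h$ is strictly above both of the others is at most $1/3$. We can therefore fix $g_1,g_2$ with $\Pr_{h\sim\pi}[g_1\succeq h\text{ or }g_2\succeq h]\ge2/3$. For any $c$, this event and the event $h\succeq c$ hold together with probability at least $1/6$. Transitivity gives the claim.

Now let $\mathcal H$ be closed, hence compact and metrizable. For a fixed sequence, $\{g:g\succeq c\}$ is closed, because non-membership is witnessed by finitely many instances. By the reverse Fatou lemma, the pairs satisfying the claim for a given $c$ form a closed subset of $\mathcal H^2$. By the finite case, these sets have the finite intersection property. Compactness gives a pair lying in all of them. ∎

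In each phase, the learner submits the pair from Lemma 8. The probabilities $p_i=\Pr[g_i\succeq c]$ sum to at least $1/6$, and the two sequences are drawn independently. Given the past, the phase succeeds with probability
$$1-(1-p_1)(1-p_2)\ge1-(11/12)^2>1/7.$$

Let $N$ be the number of phases started, truncated at an arbitrary constant, and let $S$ count the successes among them. Then $\mathbb ES\ge\mathbb EN/7$. Only the last phase can end in acceptance, so Lemma 7 gives
$$S\le d+1\ \ \text{(full information)},\qquad S\le M+1+N/14\ \ \text{(bandit feedback)}.\tag{10}$$
Hence $\mathbb EN\le7(d+1)$ and $\mathbb EN\le14(M+1)$, respectively. Removing the truncation and doubling proves (a). ∎

**General symmetric generators.** Let $r_t(g,c)$ be the probability that $g$ is good for target $c$, if it is submitted first in phase $t$. The learner can compute these numbers, and symmetry gives $r_t(g,c)+r_t(c,g)\ge1$.

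Write $g^{(s)}$ for the first query of phase $s$, and give each $c\in\mathcal H$ the weight
$$v_t(c)=\exp\Big(-\sum_{s<t}r_s(g^{(s)},c)\Big).$$
When $g$ and $c$ are drawn independently in proportion to $v_t$, the mean of $r_t(g,c)$ is at least $1/2$. So some $g^{(t)}$ has weighted mean $r_t(g^{(t)},\cdot)$ at least $1/2$. The learner submits it twice.

Since $e^{-r}\le1-r/2$ on $[0,1]$, each phase multiplies the total weight by at most $3/4<e^{-1/4}$. Every $c$ therefore satisfies $\sum_{t\le N}r_t(g^{(t)},c)\ge N/4-\ln|\mathcal H|$. With $N$ truncated as before, this gives $\mathbb ES\ge\mathbb EN/4-\ln|\mathcal H|$. Combining it with (10) and $d\le\log_2|\mathcal H|$ proves the upper bounds in (b). ∎

### C.2 Lower Bound

Take the class of singletons over $[n]$, which has Littlestone dimension one. Let $r=\lfloor\frac12\log_2n\rfloor$. In a random tournament on $[n]$, the probability that some set of $r$ vertices has no outside vertex beating all of its members is at most $n^r(1-2^{-r})^{n-r}$. This is below $1$ for large $n$, so we can fix a tournament with no such set.

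Given the singletons at $i\ne j$, the generator returns whichever of $i,j$ loses in the tournament. This rule is symmetric.

Simulate a deterministic learner for $r$ rounds, answering the singleton at $i_t$ with $(i_t,0)$. Some vertex $j$ beats all of $i_1,\dots,i_r$. When the target is the singleton at $j$, the generator gives exactly the simulated answers. The learner therefore makes more than $r=\Omega(\log n)$ queries. ∎
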